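\documentclass[a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\Srad}{\mathcal S_{\mathrm{rad}}}
\DeclareMathOperator{\E}{\mathbb E}

\title{Slicing of Radial Functions: \\ a Short Proof by Integrating Out Variables}
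\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A radial function $F(\|\cdot\|)$ on $\R^d$ is sliced by a univariate function $f$ if $F(\|z\|)$ is the mean of $f(|\langle z,\xi\rangle|)$ over all unit vectors $\xi$. Rux, Quellmalz and Steidl defined a candidate for $f$ by Fourier transforms of tempered distributions. They showed that the slicing formula holds at the continuity points of $F$ if $F(\|\cdot\|)$ and the candidate are slowly increasing functions and the latter is continuous. They also showed that these conditions are met if $d\ge3$ and $F$ has a continuous, slowly increasing derivative of order $\lfloor d/2\rfloor$ on $[0,\infty)$. We give a short, self-contained proof of both results. The first follows from Fubini's theorem, applied to radial test functions. The second needs in addition one integration by parts, repeated $\lfloor d/2\rfloor$ times. We use no approximate identities and no fractional calculus, and even and odd dimensions are treated together.
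\end{abstract}

\section{Introduction}

Many kernel methods spend most of their time on sums $\sum_{i=1}^N\alpha_iF(\|x_i-x_j\|)$, $j=1,\dots,N$, with points $x_i\in\R^d$. The slicing algorithm of Hertrich \cite{Her24} replaces them by averages of one-dimensional sums, which can be computed quickly. Its input is a function $f$ that satisfies the \emph{slicing formula}
\begin{equation}\label{eq:slice}
F(\|z\|)=\E_{\xi\sim\cU_{\mathbb S^{d-1}}}\big[f(|\langle z,\xi\rangle|)\big],\qquad z\in\R^d,
\end{equation}
where $\cU_{\mathbb S^{d-1}}$ is the uniform distribution on the unit sphere. In applications $F$ is prescribed and $f$ has to be found.

Rux, Quellmalz and Steidl \cite{RQS} proposed the tempered distribution
\begin{equation}\label{eq:walk}
f=\cW_dF\coloneqq(\cF_1\circ\cR_d^\star\circ\cF_d^{-1})[F(\|\cdot\|)].
\end{equation}
Here $\cF_d$ is the Fourier transform on $\R^d$, and $\cR_d^\star$ passes from $d$ dimensions to one, see Section~\ref{sec:back}. Their main results, Theorem~4.7 and Corollary~4.9 of \cite{RQS}, read as follows.
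\begin{enumerate}[(A)]
\item If $F(\|\cdot\|)$ and $f=\cW_dF$ are slowly increasing functions, $f$ is continuous, and $F$ is continuous at $\|z\|$, then \eqref{eq:slice} holds at $z$.
\item If $d\ge3$, $F\in\cC^{\lfloor d/2\rfloor}([0,\infty))$, and $F^{(\lfloor d/2\rfloor)}$ is slowly increasing, then $f=\cW_dF$ is a continuous function and \eqref{eq:slice} holds for all $z$.
\end{enumerate}
In \cite{RQS}, statement (A) is derived from a duality theory for radial distributions, a Gaussian approximate identity, and tail estimates that justify passing to the limit. Statement (B) needs a converse theorem, obtained by a further limiting argument, and the theory of Riemann--Liouville fractional derivatives, with separate arguments for even and odd $d$. For odd $d$, Rux, Hertrich and Neumayer \cite[Prop.~4]{RHN} later rewrote the resulting inversion formula with classical derivatives. We are not aware of another proof of (A) and (B).

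In this paper, we move the operator $\cW_d$ onto the test function. A test function $\psi$ on the line then gives rise to a radial test function $\psi_d$ in every dimension $d$, and integrating out variables takes $\psi_n$ to $\psi_k$ for $k<n$. This single fact is used three times. With $(k,n)=(1,d)$ it proves (A) and a converse. With $(k,n)=(d,2\lfloor d/2\rfloor+1)$ it reduces (B) to odd dimensions, and with $n=k+2$ it lowers the dimension by two at the cost of one derivative. The continuity of the rotation operator on even Schwartz functions, which is needed to define \eqref{eq:walk}, is proved as well. Thus we rely only on basic integration theory and on the Fourier transform of Schwartz functions.

The ingredients are classical, and our contribution is the way they are combined to prove (A) and (B). The relation between $\psi_n$ and $\psi_k$ is the Fourier slice theorem. For this theorem and the duality between projections and ridge functions, see Parhi and Unser \cite[Thm.~7.2, Cor.~7.5]{PU}. For radial functions, this is the duality between the Weyl and Riemann--Liouville transforms, cf.\ \cite{Tri81}. An analogy with the Fourier slice theorem was already noted in \cite[Rem.~3.2]{RQS} for Fourier transforms of $L^1$ functions. The averages $\cE_{k,n}$ and the differential operators $\cL_k$ below are known from Matheron's turning bands method, see \cite{Mat73} and \cite[Sect.~4.1]{SBS}. The recursion between the dimensions $k$ and $k+2$ for radial Fourier transforms can be found in \cite{SW96} and \cite[Thm.~1.1]{GT13}. Adding a variable in even dimensions is Hadamard's method of descent \cite{Had}, see also \cite{Tor}.

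Outline of the paper: Section~\ref{sec:back} contains the definitions and the projection identity for test functions. We prove (A) in Section~\ref{sec:temp} and (B) in Section~\ref{sec:smooth}, and we conclude in Section~\ref{sec:concl}. The continuity of the rotation operator is shown in Appendix~\ref{app:rot}.

\section{Rotating and Projecting}\label{sec:back}

Let $\cS(\R^d)$ be the Schwartz space and $\Srad(\R^d)$ its subspace of radial functions, so that $\Srad(\R)$ consists of the even ones. We use the Fourier transform
\[
\hat\varphi(v)=\cF_d[\varphi](v)\coloneqq\int_{\R^d}\mathrm e^{-2\pi\mathrm i\langle x,v\rangle}\varphi(x)\dd x,
\]
extended to tempered distributions by duality. It preserves radial symmetry. The surface measure of $\mathbb S^{d-1}$ is $\omega_{d-1}=2\pi^{d/2}/\Gamma(d/2)$.

Functions on $[0,\infty)$ are identified with their even extensions to $\R$. The \emph{rotation operator} is $\cR_dF\coloneqq F(\|\cdot\|)$. The following lemma is known, see \cite{Whi43}, \cite[Sect.~3]{GT13} and \cite[Thm.~4.1]{RQS}. Appendix~\ref{app:rot} contains a short proof.

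\begin{lemma}\label{lem:rot}
The operator $\cR_d$ maps $\Srad(\R)$ continuously into $\Srad(\R^d)$.
\end{lemma}

Let $\cA_1\psi\coloneqq\frac12(\psi+\psi(-\cdot))$. By the lemma, every $T\in\cS'(\R^d)$ defines an even tempered distribution $\cR_d^\star T$ on $\R$ via
\[
\langle\cR_d^\star T,\psi\rangle\coloneqq\langle T,\cR_d\cA_1\psi\rangle,\qquad\psi\in\cS(\R).
\]
A function is \emph{slowly increasing} if it is locally integrable and its modulus is bounded by a polynomial outside some ball. It is convenient to work in the space
\[
\cT_d\coloneqq\big\{F\colon[0,\infty)\to\C\ :\ (1+\|\cdot\|)^{-N}\,\cR_dF\in L^1(\R^d)\text{ for some }N\in\N\big\},
\]
which contains every $F$ for which $\cR_dF$ is slowly increasing. For $F\in\cT_d$, formula \eqref{eq:walk} defines an even tempered distribution $\cW_dF$, which is therefore determined by its values on $\Srad(\R)$. By symmetry, nothing changes in \eqref{eq:walk} if the Fourier transforms and their inverses are exchanged, as is done in \cite[Cor.~4.9]{RQS}.

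For $\psi\in\Srad(\R)$ and $d\ge1$, we set
\[
\psi_d\coloneqq\cF_d^{-1}[\cR_d\hat\psi]\in\Srad(\R^d).
\]
Then the definition \eqref{eq:walk} says precisely that
\begin{equation}\label{eq:test}
\langle\cW_dF,\psi\rangle=\int_{\R^d}F(\|x\|)\,\psi_d(x)\dd x\qquad\text{for all }\psi\in\Srad(\R).
\end{equation}
In particular, $\psi_1=\psi$ and $\cW_1F=F$. For $1\le k<n$, we have the \emph{projection identity}
\begin{equation}\label{eq:proj}
\int_{\R^{n-k}}\psi_n(x,y)\dd y=\psi_k(x)\qquad\text{for all }x\in\R^k.
\end{equation}
Indeed, both sides are Schwartz functions of $x$, and their Fourier transforms at $v\in\R^k$ are $\cF_n[\psi_n](v,0)=\hat\psi(\|v\|)=\cF_k[\psi_k](v)$.

\section{Slicing of Regular Tempered Distributions}\label{sec:temp}

For $1\le k\le n$ and $\xi_{1:k}\coloneqq(\xi_1,\dots,\xi_k)$, we define
\[
\cE_{k,n}G(r)\coloneqq\E_{\xi\sim\cU_{\mathbb S^{n-1}}}\big[G(r\|\xi_{1:k}\|)\big],\qquad r\ge0.
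\]
This is the mean of the function $(x,y)\mapsto G(\|x\|)$ on $\R^k\times\R^{n-k}$ over the sphere of radius~$r$. By rotation invariance, the right-hand side of \eqref{eq:slice} equals $\cE_{1,d}f(\|z\|)$.

\begin{lemma}\label{lem:key}
\begin{enumerate}[i)]
\item Let $1\le k\le n$ and $G\in\cT_k$. Then $\cE_{k,n}G$ is defined almost everywhere, belongs to $\cT_n$, and satisfies $\cW_n\cE_{k,n}G=\cW_kG$.
\item If $F\in\cT_d$ and $\cW_dF=0$, then $F=0$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Since $\cE_{n,n}$ is the identity, let $k<n$. For large $N$, the function
\[
|G(\|x\|)|\,(1+\|(x,y)\|)^{-N-n}\le|G(\|x\|)|\,(1+\|x\|)^{-N}(1+\|y\|)^{-n}
\]
is integrable on $\R^k\times\R^{n-k}$. Fubini's theorem in polar coordinates shows that $\cE_{k,n}G$ exists almost everywhere and lies in $\cT_n$. For $\psi\in\Srad(\R)$, we obtain
\[
\int_{\R^k}G(\|x\|)\,\psi_k(x)\dd x
=\int_{\R^n}G(\|x\|)\,\psi_n(x,y)\dd(x,y)
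=\int_{\R^n}\cE_{k,n}G(\|z\|)\,\psi_n(z)\dd z.
\]
The first equality is \eqref{eq:proj}, and the second holds because $\psi_n$ is constant on spheres around the origin. By \eqref{eq:test}, this is the assertion.

ii) Every $\varphi\in\Srad(\R^d)$ is of the form $\psi_d$: as $\hat\varphi$ is radial, we can take $\psi\in\Srad(\R)$ with $\hat\psi(t)=\hat\varphi(te_1)$. Choosing $\varphi=\cR_d\chi$ in \eqref{eq:test}, we get $\int_0^\infty F(r)\chi(r)r^{d-1}\dd r=0$ for all $\chi\in\cC_c^\infty((0,\infty))$. Hence $F=0$ almost everywhere.
\end{proof}

The next theorem contains (A).

\begin{theorem}\label{thm:A}
Let $d\ge1$, $F\in\cT_d$ and $f\in\cT_1$. Then
\begin{equation}\label{eq:iff}
f=\cW_dF\quad\Longleftrightarrow\quad F=\cE_{1,d}f\ \text{ almost everywhere.}
\end{equation}
In particular, if $\cR_dF$ and $f=\cW_dF$ are slowly increasing functions, $f$ is continuous, and $F$ is continuous at $\|z\|$, then the slicing formula \eqref{eq:slice} holds at $z$.
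\end{theorem}

\begin{proof}
Lemma~\ref{lem:key}\,i) gives $\cW_d\cE_{1,d}f=\cW_1f=f$, so that
\[
\cW_dF-f=\cW_d(F-\cE_{1,d}f).
\]
Now \eqref{eq:iff} follows from Lemma~\ref{lem:key}\,ii).

Under the assumptions of the second claim, $f$ is even and lies in $\cT_1$, and $\cE_{1,d}f$ is continuous on $[0,\infty)$. By \eqref{eq:iff}, the function $F-\cE_{1,d}f$ vanishes on a dense subset of $[0,\infty)$. It is continuous at $\|z\|$, so it vanishes there too.
\end{proof}

\section{Slicing of Differentiable Functions}\label{sec:smooth}

It remains to compute $\cW_dF$ for sufficiently smooth $F$. Let $X_j$ be the space of all $G\in\cC^j([0,\infty))$ for which $G,G',\dots,G^{(j)}$ are slowly increasing. Clearly, $X_j\subset\cT_d$ for every $d$. For $j,k\ge1$, the operator
\[
\cL_kG(r)\coloneqq G(r)+\frac rk\,G'(r)
\]
maps $X_j$ into $X_{j-1}$. It lowers the dimension by two in the following sense.

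\begin{lemma}\label{lem:step}
For $k\ge1$ and $G\in X_1$, we have $\cW_{k+2}G=\cW_k\cL_kG$.
\end{lemma}

\begin{proof}
Let $\psi\in\Srad(\R)$, and let $p_n(r)\coloneqq\psi_n(re_1)$ be the profile of $\psi_n$, which is a Schwartz function. With polar coordinates for $y\in\R^2$, identity \eqref{eq:proj} becomes
\[
p_k(r)=2\pi\int_0^\infty p_{k+2}\big(\sqrt{r^2+\rho^2}\,\big)\,\rho\dd\rho=2\pi\int_r^\infty p_{k+2}(s)\,s\dd s,\qquad r\ge0.
\]
Thus $p_k'(r)=-2\pi r\,p_{k+2}(r)$. Since $\omega_{k+1}=2\pi\omega_{k-1}/k$, integration by parts yields
\begin{align*}
\omega_{k+1}\int_0^\infty G(r)\,p_{k+2}(r)\,r^{k+1}\dd r
&=-\frac{\omega_{k-1}}k\int_0^\infty r^kG(r)\,p_k'(r)\dd r\\
&=\omega_{k-1}\int_0^\infty\cL_kG(r)\,p_k(r)\,r^{k-1}\dd r,
\end{align*}
because $r^kG(r)p_k(r)$ vanishes at $0$ and at infinity. By \eqref{eq:test}, the first and last terms are $\langle\cW_{k+2}G,\psi\rangle$ and $\langle\cW_k\cL_kG,\psi\rangle$.
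\end{proof}

We can now prove (B), including the case $d=2$.

\begin{theorem}\label{thm:B}
Let $d\ge2$ and $m\coloneqq\lfloor d/2\rfloor$. Assume that $F\in\cC^m([0,\infty))$ and that $F^{(m)}$ is slowly increasing. Then $\cW_dF$ is the continuous, slowly increasing function
\begin{equation}\label{eq:explicit}
f=\cL_1\cL_3\cdots\cL_{2m-1}\,\cE_{d,2m+1}F,
\end{equation}
and the slicing formula \eqref{eq:slice} holds for all $z\in\R^d$.
\end{theorem}

\begin{proof}
Integrating $F^{(m)}$ repeatedly, we see that $F\in X_m$. Since $d\le2m+1$, we can set $H\coloneqq\cE_{d,2m+1}F$. Differentiation under the integral sign gives $H\in\cC^m([0,\infty))$ and
\[
|H^{(j)}(r)|=\Big|\E_{\xi\sim\cU_{\mathbb S^{2m}}}\big[\|\xi_{1:d}\|^j\,F^{(j)}(r\|\xi_{1:d}\|)\big]\Big|\le\max_{0\le s\le r}|F^{(j)}(s)|,\qquad 0\le j\le m.
\]
Hence $H\in X_m$, and therefore $f\in X_0$. Applying Lemma~\ref{lem:key}\,i) once and Lemma~\ref{lem:step} $m$ times, we get
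\[
\cW_dF=\cW_{2m+1}H=\cW_{2m-1}\cL_{2m-1}H=\dots=\cW_1f=f.
\]
The slicing formula now follows from Theorem~\ref{thm:A}.
\end{proof}

The following example and remark are not needed for the proofs.

\begin{example}
Let $F\in X_1$. For $d=3$, formula \eqref{eq:explicit} reads $f(r)=(rF(r))'$. For $d=2$, it becomes Abel's inversion formula
\[
f(r)=\frac{\mathrm d}{\mathrm dr}\bigg(r\int_0^{\pi/2}F(r\sin\theta)\sin\theta\dd\theta\bigg).
\]
\end{example}

\begin{remark}[Connection with the wave equation]
Since $r^{k-2}\cL_kG=\frac1{kr}(r^kG)'$, we can write \eqref{eq:explicit} for $r>0$ as
\[
f(r)=\frac1{1\cdot3\cdots(2m-1)}\,\frac{\mathrm d}{\mathrm dr}\Big(\frac1r\frac{\mathrm d}{\mathrm dr}\Big)^{m-1}\big(r^{2m-1}\,\cE_{d,2m+1}F(r)\big).
\]
If $\cR_dF$ is smooth, this is the classical expression for the value, at the origin and at time $r$, of the solution of the wave equation with initial displacement $\cR_dF$ and zero initial velocity, see \cite{Tor}.
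\end{remark}

\section{Conclusions}\label{sec:concl}

Both main results of \cite{RQS} follow from the projection identity \eqref{eq:proj}. For $F\in\cT_d$ and $f\in\cT_1$, Theorem~\ref{thm:A} shows that the Fourier formula \eqref{eq:walk} is equivalent to the validity of the slicing formula almost everywhere. Continuity serves only to pass to a given point. If $d\ge2$ and $F$ has a continuous, slowly increasing derivative of order $\lfloor d/2\rfloor$ on $[0,\infty)$, Theorem~\ref{thm:B} expresses $f$ by one spherical mean and $\lfloor d/2\rfloor$ first-order differential operators. This order is the number of steps of length two from the smallest odd dimension $n\ge d$ down to dimension one.

\appendix
\section{Proof of Lemma \ref{lem:rot}}\label{app:rot}

The derivatives of positive order of the norm are homogeneous of degree at most zero, and hence bounded for $\|x\|\ge1$. By the chain rule, for each multi-index $\beta$ there is a constant $C_\beta$ such that all $g\in\cC^\infty(\R)$ satisfy
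\begin{equation}\label{eq:outside}
|D^\beta\cR_dg(x)|\le C_\beta\max_{j\le|\beta|}|g^{(j)}(\|x\|)|,\qquad\|x\|\ge1.
\end{equation}
The function $c(x)\coloneqq\cos(2\pi\|x\|)$ is an everywhere convergent power series in $\|x\|^2$, so it is smooth on $\R^d$. By \eqref{eq:outside}, each of its derivatives is bounded. For $\psi\in\Srad(\R)$, Fourier inversion gives
\[
\cR_d\psi(x)=\int_\R\hat\psi(t)\,c(tx)\dd t.
\]
Differentiating under the integral sign, we conclude that $\cR_d\psi$ is smooth and
\begin{equation}\label{eq:inside}
|D^\beta\cR_d\psi(x)|\le\|D^\beta c\|_\infty\int_\R|t|^{|\beta|}\,|\hat\psi(t)|\dd t,\qquad x\in\R^d.
\end{equation}
Using \eqref{eq:inside} for $\|x\|\le1$ and \eqref{eq:outside} for $\|x\|\ge1$, we can bound $\sup_x(1+\|x\|)^N|D^\beta\cR_d\psi(x)|$ for all $N$ and $\beta$ by a continuous seminorm of $\psi\in\cS(\R)$. \hfill$\square$

\end{document}
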